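# The critical power of the augmented Lagrangian for Hölder-smooth nonconvex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The power augmented Lagrangian penalizes the constraint violation by a norm raised to a power $1+\nu\in(1,2]$. We ask which powers allow the penalty parameter to stay finite when the problem is nonconvex and its derivatives are Hölder continuous of order $\alpha$. The threshold is $1+\nu=2/(2-\alpha)$, which is smaller than $1+\alpha$ whenever $\alpha<1$. At or below it, and under a regularity condition, exact multipliers exist for almost every linear perturbation of the objective, and we determine the largest possible Hausdorff dimension of the exceptional perturbations. Above it, a single problem has a duality gap for every perturbation and every penalty parameter. For subcritical powers, the method of multipliers with a fixed penalty and globally solved subproblems generically converges superlinearly from any initial multiplier. The same threshold governs an inexact proximal variant that needs only a first-order inner solver. For a general convex term in the objective, no power greater than one suffices.

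## 1 Introduction

We study the family of problems

$$
\min_{x\in\mathbb R^n}\ \varphi_v(x):=f(x)+g(x)-\langle v,x\rangle\quad\text{s.t.}\quad A(x)=0. \tag{P$_v$}
$$

The function $f$ and the mapping $A:\mathbb R^n\to\mathbb R^m$ have Hölder continuous derivatives of order $\alpha\in(0,1]$, and $g$ is convex. The *tilt* $v$ changes neither the constraints nor the smoothness of the data. It serves to separate typical instances from degenerate ones.

Bodard et al. (2025) solve such problems using the *power augmented Lagrangian* (AL)

$$
L_\beta(x,y):=\varphi_v(x)+\langle y,A(x)\rangle+\beta\phi(A(x)),\qquad \phi:=\tfrac1{1+\nu}\|\cdot\|^{1+\nu},\quad \nu\in(0,1].
$$

Their method damps the multiplier steps and sends $\beta$ to infinity, whatever the values of $\nu$ and $\alpha$. This paper asks how the two exponents are related: *for data of smoothness $\alpha$, which powers allow $\beta$ to remain finite?*

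### 1.1 Background and motivation

**Exact multipliers.** An AL improves on a pure penalty because a suitable multiplier can close the duality gap at a finite $\beta$. For the classical AL ($\nu=1$) this usually rests on second-order conditions. For the sharp AL ($\nu=0$) an error bound suffices, but the penalty is nondifferentiable. One would like the smoothest penalty that is still exact.

**A critical power.** The smooth part of $L_\beta$ has Hölder order $\min\{\nu,\alpha\}$ (Bodard et al., 2025, Lemma 3), which suggests taking $\nu=\alpha$. The correct threshold turns out to be

$$
\nu^\star:=\frac{\alpha}{2-\alpha}.
$$

Informally, moving a distance $d$ along the feasible set from a typical solution costs at least order $d^2$, while the appropriate multiplier changes by up to $d^\alpha$. A violation of size $t$ can then gain $d^\alpha t-d^2$, whose maximum over $d$ has order $t^{1+\nu^\star}$.

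### 1.2 Related work

Exact multipliers for nonconvex problems go back to Rockafellar (1974); see also Rockafellar & Wets (1998, §11.K). Shapiro & Sun (2004) obtain them from second-order conditions. Dolgopolik (2017) gives a local-to-global principle and also treats data with Lipschitz gradients. Second-order conditions hold generically for sufficiently differentiable data (Spingarn & Rockafellar, 1979) and for semialgebraic data (Drusvyatskiy et al., 2016). These second-order arguments do not cover general Hölder-smooth data.

For convex problems, powers below two give superlinear convergence under growth conditions (Kort & Bertsekas, 1976) and fast global rates (Oikonomidis et al., 2023). For nonconvex problems with Lipschitz gradients, Xie & Wright (2021) and Liu et al. (2026) analyze proximal and linearized methods with a fixed quadratic penalty and undamped multiplier steps. The latter obtain $O(\varepsilon^{-2})$ iterations, each solving a linear system. Section 4 adapts the Lyapunov argument of these works. To our knowledge, the threshold $\nu^\star$ and the size of the exceptional set have not been identified before.

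### 1.3 Contributions

- For $\nu\le\nu^\star$, the tilts without an exact multiplier form a null set of dimension at most $n-1+\nu/(\alpha-(1-\alpha)\nu)$ (Theorem 1). One problem attains this dimension for all such $\nu$, and has a duality gap at *every* tilt when $\nu>\nu^\star$ (Theorem 2).
- Under the assumptions of Bodard et al. alone, a duality gap can persist for every $\nu>0$ and every $\beta$ (Theorem 3).
- For $\nu<1$, an exact multiplier makes the undamped method of multipliers globally convergent above an explicit, sharp penalty threshold (Theorem 4). For $\nu<\nu^\star$ the convergence is generically superlinear (Theorem 5).
- For $\nu\le\nu^\star$, an inexact proximal variant with a fixed penalty admits a first-order complexity bound with no genericity assumption. For $\nu>\nu^\star$ it can fail for every penalty (Theorem 6).

### 1.4 Notation, definitions, and technical assumptions

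We write $J_A$ for the Jacobian, $N_F$ for the normal cone to a convex set $F$, and $\mathcal H^d$ for Hausdorff measure. The feasible set is $Z:=\operatorname{dom}g\cap A^{-1}(0)$ and the optimal value is $\varphi_v^\star$. The Lagrange multipliers at a solution $\bar x$ form the set

$$
\Lambda:=\{y: v-\nabla f(\bar x)-J_A(\bar x)^\top y\in\partial g(\bar x)\}.
$$

For $\nu\le\nu^\star$ we use the exponents

$$
p:=\frac{\alpha(1+\nu)}{\nu}\ge2,\qquad s:=\frac1{p-1}=\frac{\nu}{\alpha-(1-\alpha)\nu}\le1 .
$$

Both inequalities are equalities exactly when $\nu=\nu^\star$.

**Definition 1.** A vector $\bar y$ is a *$\nu$-exact multiplier with parameter $\beta_0$* if $L_{\beta_0}(x,\bar y)\ge\varphi_v^\star$ for all $x$. Problem (P$_v$) has a *persistent gap* if $\sup_y\inf_xL_\beta(x,y)<\varphi_v^\star$ for every $\beta>0$.

**Assumption 1.** The maps $\nabla f$ and $J_A$ are locally Hölder continuous of order $\alpha$. The function $g$ is proper, lsc and convex, and $Z\neq\emptyset$. The objective is level-coercive: $\liminf_{\|x\|\to\infty}\varphi_0(x)/\|x\|>0$.

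Let $V$ be the set of tilts for which $\varphi_v$ is level-coercive. It is open and convex and contains $0$. Let $E_\nu$ be the set of $v\in V$ for which (P$_v$) has no $\nu$-exact multiplier.

Our regularity condition is the inequality

$$
\operatorname{dist}\big(-J_A(x)^\top A(x),N_F(x)\big)\ge R\|A(x)\|, \tag{R}
$$

which Bodard et al. impose with $F=\operatorname{dom}g$ on compact sets. A *cell* of $g$ is a nonempty set $F_\xi:=\{x:\xi\in\partial g(x)\}$. For the indicator of a polyhedron, the cells are its faces.

**Assumption 2.** The function $g$ is polyhedral. For every cell $F$ and every $\bar x\in F\cap Z$, there is $R>0$ such that (R) holds for all $x\in F$ near $\bar x$.

For $g=0$ this is just (R) near feasible points, a Polyak–Łojasiewicz constraint qualification (cf. Kanzow & Krüger, 2026) that permits redundant constraints. For polyhedral $g$, Assumption 2 holds whenever $A$ is affine. It also holds under the linear independence condition

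$$
J_A(\bar x)^\top y\in\Sigma(\bar x):=\operatorname{span}\big(\partial g(\bar x)-\partial g(\bar x)\big)\ \Longrightarrow\ y=0\qquad\text{for all }\bar x\in Z. \tag{LICQ}
$$

Both claims are checked in Appendix A. Table 1 places this setting among earlier ones.

*Table 1: Smoothness, power and penalty parameter.*

| | Derivatives | Power | Penalty | Main condition |
|---|---|---|---|---|
| Shapiro & Sun (2004) | $C^1$ | $\nu=1$ | finite | second-order |
| Liu et al. (2026) | Lipschitz | $\nu=1$ | fixed | LICQ |
| Bodard et al. (2025) | Hölder | $\nu\le1$ | unbounded | (R) on $\operatorname{dom}g$ |
| Sections 2–3 | Hölder | $\nu\le\nu^\star$ | fixed | Assumption 2, almost every tilt |
| Section 4 | Hölder | $\nu\le\nu^\star$ | fixed | (R) and LICQ |

## 2 Exactness of the power augmented Lagrangian

The first lemma measures how rarely the objective is flat on the feasible set. It is dual to a known type of estimate on the pointwise regularity of convex functions (cf. Buczolich & Seuret, 2018).

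**Lemma 1 (Generic growth).** *Let Assumption 1 hold and $\nu\le\nu^\star$. For $\mathcal H^{n-1+s}$-almost every $v\in V$, problem (P$_v$) has a unique solution $\bar x$, and for some $c>0$,*

$$
\varphi_v(z)\ge\varphi_v^\star+c\|z-\bar x\|^p\qquad\text{for all }z\in Z\text{ near }\bar x. \tag{1}
$$

The second lemma carries this growth to infeasible points.

**Lemma 2 (Growth of the Lagrangian).** *Let Assumptions 1 and 2 hold, let $\nu\le\nu^\star$, and let a solution $\bar x$ satisfy (1). Then $\Lambda\neq\emptyset$. For each bounded subset of $\Lambda$ there are $c',C>0$ and a neighborhood $U$ of $\bar x$ such that, for all $y$ in that subset and $x\in U$,*

$$
\varphi_v(x)+\langle y,A(x)\rangle\ge\varphi_v^\star+c'\|x-\bar x\|^p-C\|A(x)\|^{1+\nu}. \tag{2}
$$

**Theorem 1 (Generic exactness).** *Let Assumptions 1 and 2 hold and $\nu\le\nu^\star$. For $\mathcal H^{n-1+s}$-almost every $v\in V$, problem (P$_v$) has a unique solution, Lagrange multipliers exist, and all of them are $\nu$-exact. In particular, $E_\nu$ is Lebesgue null and $\dim_HE_\nu\le n-1+s$.*

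The proofs for this section are in Appendix A.1. For Lipschitz gradients the bound reads $n-1+\nu$. Thus, even for such data, lowering the power shrinks the largest possible set of bad instances.

### 2.1 Sharpness

**Theorem 2 (The critical power).** *For every $\alpha\in(0,1]$ and $n\ge2$ there is a problem satisfying Assumptions 1 and 2, with $g=0$, $A(x)=x_1$ and $V=\mathbb R^n$, such that:*

1. *For every $\nu\le\nu^\star$, $\dim_HE_\nu=n-1+s$.*
2. *For every $\nu\in(\nu^\star,1]$ and every $v$, there is a persistent gap. Moreover, for each $\beta$ there is $c>0$ such that $|A(x)|\ge c$ for every $y$ and every global minimizer $x$ of $L_\beta(\cdot,y)$.*

The last statement excludes every multiplier update rule. For example, when $\alpha=1/2$ the power $4/3$ is generically exact, whereas the powers $3/2$ and $2$ may fail at all tilts.

Neither part of Assumption 2 can be replaced by its counterpart in Bodard et al. (2025). Both problems below satisfy Assumptions 1–4 of that paper.

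**Theorem 3 (No power suffices in general).** *There are problems on $\mathbb R^2$ that satisfy Assumption 1, have real-valued $g$, and satisfy (R) everywhere with $F=\mathbb R^2$ and $R=1$, of each of the following kinds:*

1. *$f$ is quadratic, $A$ is linear, and there is a persistent gap for all $\nu\in(0,1]$ and all $v$.*
2. *$\alpha\in(0,1)$ is prescribed, $g(x)=2|x_1|$, and there is a persistent gap for all $\nu\in(0,1]$ and all $v$ in a subset of $V$ of positive measure.*

## 3 The power method of multipliers with a fixed penalty

We now turn exactness into convergence. Under Assumption 1 and for $v\in V$, the function $L_\beta(\cdot,y^k)$ has a global minimizer, and any such minimizer is admissible in step 1 below.

> **Algorithm 1: Power method of multipliers**
>
> **Require:** $y^1\in\mathbb R^m$, $\beta>0$. For $k=1,2,\dots$:
> 1. Find a stationary point $x^{k+1}$ of $L_\beta(\cdot,y^k)$ with $L_\beta(x^{k+1},y^k)\le\varphi_v^\star$.
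> 2. Set $y^{k+1}=y^k+\beta\nabla\phi(A(x^{k+1}))$.

**Theorem 4 (Global convergence).** *Let Assumption 1 hold, let $v\in V$, and let $\bar y$ be a $\nu$-exact multiplier with parameter $\beta_0$. Then*

$$
\|y^{k+1}-\bar y\|^2\le\|y^k-\bar y\|^2-\frac{\beta\big((1-\nu)\beta-2\beta_0\big)}{1+\nu}\|A(x^{k+1})\|^{2\nu}. \tag{3}
$$

*If $(1-\nu)\beta>2\beta_0$, then for every $y^1$ the iterates are bounded, $\sum_k\|A(x^k)\|^{2\nu}<\infty$, and all cluster points of $\{x^k\}$ solve (P$_v$).*

*Conversely, for any $\nu,\beta,\beta_0$ with $(1-\nu)\beta<2\beta_0$, there is a smooth problem with such a multiplier on which Algorithm 1, using global minimizers, can cycle between two infeasible points.*

The proofs for this section are in Appendix A.2. Step 1 exposes a half-space containing $\bar y$. For $\beta>\beta_0$, step 2 is a relaxed projection onto it in the sense of Motzkin & Schoenberg (1954), with relaxation factor $(1+\nu)\beta/(\beta-\beta_0)$. As $\beta$ grows, this factor tends to the power $1+\nu$. It therefore falls below the stability limit $2$ precisely when $\nu<1$.

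**Theorem 5 (Superlinear convergence).** *Let Assumptions 1 and 2 hold and $\nu<\nu^\star$. For almost every $v\in V$ there is $\bar\beta$ such that, for all $\beta\ge\bar\beta$ and all $y^1$, Algorithm 1 converges to the solution and to a Lagrange multiplier. With $e_k:=\operatorname{dist}(y^k,\Lambda)$,*

$$
e_{k+1}=O\big(e_k^{p/2}\big),\qquad \|A(x^{k+1})\|=O\big(e_k^{1/\nu}\big),\qquad\text{where }\ \frac p2=\frac{\alpha(1+\nu)}{2\nu}>1 .
$$

## 4 An inexact proximal variant

The value test in Algorithm 1 is a global requirement. We remove it by adding a quadratic proximal term, which supplies the growth previously obtained from the tilt. In this section $v=0$.

Following Bodard et al., a point $x$ is *$(\varepsilon_\varphi,\varepsilon_A)$-stationary* if $\|A(x)\|\le\varepsilon_A$ and $\operatorname{dist}(-\nabla f(x)-J_A(x)^\top y,\partial g(x))\le\varepsilon_\varphi$ for some $y$.

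**Assumption 3.** The function $g$ is polyhedral with compact domain, (R) holds on all of $F=\operatorname{dom}g$ for some $R>0$, and (LICQ) holds.

> **Algorithm 2: Inexact proximal power method of multipliers**
>
> **Require:** $x^1\in\operatorname{dom}g$, $y^1\in\mathbb R^m$, $\beta>0$, $\rho\ge1$, $\varepsilon\in(0,1]$. For $k=1,2,\dots$:
> 1. With $G_k:=L_\beta(\cdot,y^k)+\rho\|\cdot-x^k\|^2$, find $x^{k+1}$ such that
> $$\operatorname{dist}(0,\partial G_k(x^{k+1}))\le\varepsilon,\qquad G_k(x^{k+1})\le G_k(x^k)+\tfrac18\varepsilon^{1+1/\nu}.$$
> 2. Set $y^{k+1}=y^k+\beta\nabla\phi(A(x^{k+1}))$.

**Theorem 6 (Total complexity).**

1. *Let Assumptions 1 and 3 hold and $\nu\le\nu^\star$. Given $\rho$ and $y^1$, there is $\bar\beta$ with the following property. Fix $\beta\ge\bar\beta$. For any $\varepsilon_\varphi,\varepsilon_A\in(0,1]$, Algorithm 2 with $\varepsilon=\min\{\varepsilon_\varphi/(4\rho),\varepsilon_A^\nu\}$ finds an $(\varepsilon_\varphi,\varepsilon_A)$-stationary point in $O(\varepsilon_\varphi^{-2}+\varepsilon_A^{-1-\nu})$ iterations. Step 1 can be implemented by proximal-gradient steps, whose total number is*
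$$
O\big(\varepsilon_\varphi^{-1-1/\nu}+\varepsilon_A^{-1-\nu}\big).
$$
2. *For each $\alpha<1$ there is a problem satisfying Assumptions 1 and 3 with the following property. For all $\nu\in(\nu^\star,1]$, all $\beta,\rho$ and all initial points, Algorithm 2 with globally solved subproblems satisfies $\inf_{k\ge2}\|A(x^k)\|>0$.*

The proof is in Appendix A.3. For these powers, Theorem 2 of Bodard et al. (2025) gives $\widetilde O(\varepsilon_\varphi^{-(5+3\nu)/(2\nu)}+\varepsilon_A^{-(5+3\nu)/2})$. Both of our exponents are smaller, at the price of Assumption 3. We do not claim that they are optimal among all first-order methods.

## 5 Conclusion

For data with Hölder derivatives of order $\alpha$, the largest power that guarantees generic exactness is $2/(2-\alpha)$. It is also the largest power for which the proximal method of multipliers is guaranteed to work with a fixed penalty. When $\alpha<1$, unconventional powers thus achieve something that the classical AL cannot. Our lower bounds use data that oscillate at infinitely many scales, so they do not exclude larger powers on semialgebraic problems.

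## A Proofs

Positive constants $c,C$ may change from line to line. We use three standard facts.

- **Polyhedral functions.** A polyhedral $g$ is Lipschitz on its domain, which is covered by finitely many polyhedral cells. Its subdifferentials are polyhedra, and $\partial g(x)\subseteq\partial g(\bar x)$ for $x$ near $\bar x\in\operatorname{dom}g$. Also $\partial g(x)\subseteq B(0,C)+N_{\operatorname{dom}g}(x)$.
- **Hoffman's bound** (Hoffman, 1952). The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.
- **Densities** (Mattila, 1995, Theorem 6.9). For a Radon measure $\mu$, the set where $\limsup_{r\downarrow0}r^{-d}\mu(B(v,r))=\infty$ is $\mathcal H^d$-null.

We first check the two sufficient conditions for Assumption 2. If $A$ is affine, Hoffman's bound gives, for $x\in F$, a point $z\in F\cap Z$ with $\|x-z\|\le C\|A(x)\|$. Every $\zeta\in N_F(x)$ satisfies $\langle J_A^\top A(x)+\zeta,x-z\rangle\ge\|A(x)\|^2$, which gives (R).

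Next, near $\bar x$, each cell $F\ni\bar x$ contains $\bar x+\Sigma(\bar x)^\perp$. Hence $N_F(x)\subseteq N_F(\bar x)\subseteq\Sigma(\bar x)$ for $x\in F$ near $\bar x$. Under (LICQ), continuity of $J_A$ then gives (R).

### A.1 Proofs of Section 2

#### Proof of Lemma 1

The function $\Phi(v):=-\varphi_v^\star$ is finite and convex on $V$, so its distributional Laplacian $\mu$ is a nonnegative Radon measure. For $\mathcal H^{n-1+s}$-almost every $v$ we have $\mu(B(v,r))=O(r^{n-1+s})$ as $r\downarrow0$. Fix such a $v$ and a solution $\bar x$, which exists by level-coercivity.

Since $\bar x\in\partial\Phi(v)$, the function $e(w):=\Phi(v+w)-\Phi(v)-\langle\bar x,w\rangle$ is convex and nonnegative. By Jensen's formula for subharmonic functions, its mean over the sphere of radius $r$ is

$$
\int_0^r\frac{\mu(B(v,t))}{|S^{n-1}|\,t^{n-1}}\,dt=O(r^{1+s}).
$$

By convexity, $e(w)$ is at most the mean of $e$ over $B(w,\|w\|)$. By nonnegativity, this is at most $2^n$ times its mean over $B(0,2\|w\|)$. Thus $e(w)\le M\|w\|^{1+s}$ for $\|w\|\le r_0$, with some $M,r_0>0$.

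For $z\in Z$, the inequality $\Phi(v+w)\ge\langle w,z\rangle-\varphi_v(z)$ gives

$$
\varphi_v(z)-\varphi_v^\star\ge\langle w,z-\bar x\rangle-e(w).
$$

Take $w$ in the direction of $z-\bar x$, with length $t=\min\{r_0,(\|z-\bar x\|/(2M))^{1/s}\}$. The right side is then at least $t\|z-\bar x\|/2$. This proves uniqueness and, since $1+1/s=p$, also (1). ∎

#### Proof of Lemma 2

We need the usual passage from (R) to an error bound.

**Lemma 3.** *Under Assumption 2, if $F$ is a cell and $\bar x\in F\cap Z$, then $\operatorname{dist}(x,F\cap Z)\le\frac2R\|A(x)\|$ for $x\in F$ near $\bar x$.*

*Proof.* Let $z$ minimize $\|A(\cdot)\|+\frac R2\|\cdot-x\|$ over $F$. Then $\|z-x\|\le\frac2R\|A(x)\|$, so $z$ is near $\bar x$. If $A(z)\ne0$, optimality gives $\operatorname{dist}(-J_A(z)^\top A(z),N_F(z))\le\frac R2\|A(z)\|$, contradicting (R). ∎

Every $x\in\operatorname{dom}g$ near $\bar x$ lies in a cell containing $\bar x$, so $\operatorname{dist}(x,Z)\le C\|A(x)\|$. As $\varphi_v$ is locally Lipschitz on $\operatorname{dom}g$, the point $\bar x$ locally minimizes $\varphi_v+C\|A(\cdot)\|$ for large $C$. The optimality condition for this function shows that $\Lambda\neq\emptyset$.

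A bounded subset of the polyhedron $\Lambda$ lies in the convex hull of finitely many points of $\Lambda$. Since (2) is affine in $y$, it suffices to prove it for a single $y\in\Lambda$. Put $\xi:=v-\nabla f(\bar x)-J_A(\bar x)^\top y$ and

$$
\begin{aligned}
D(x)&:=g(x)-g(\bar x)-\langle\xi,x-\bar x\rangle,\\
S(x)&:=f(x)-f(\bar x)+\langle y,A(x)\rangle+\langle\xi-v,x-\bar x\rangle.
\end{aligned}
$$

The left side of (2) equals $\varphi_v^\star+D(x)+S(x)$. We have $D\ge0$, $\{D=0\}=F_\xi$ and $\nabla S(\bar x)=0$.

Let $x\in\operatorname{dom}g$, with $d:=\|x-\bar x\|\le1$ small. Let $z$ be a nearest point of $F_\xi\cap Z$, and put $r:=\|x-z\|\le d$. Hoffman's bound gives $\operatorname{dist}(x,F_\xi)\le CD(x)$. Applying Lemma 3 at the projection of $x$ onto $F_\xi$ therefore yields

$$
r\le C\big(D(x)+\|A(x)\|\big).
$$

Hölder continuity gives $|S(x)-S(z)|\le Cd^\alpha r$. By (1),

$$
S(z)=\varphi_v(z)-\varphi_v^\star\ge c(d-r)^p\ge cd^p-cp\,d^{p-1}r.
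$$

Since $p-1\ge\alpha$, for small $d$ we obtain

$$
D(x)+S(x)\ge D(x)+cd^p-Cd^\alpha\big(D(x)+\|A(x)\|\big)\ge cd^p-Cd^\alpha\|A(x)\|.
$$

Young's inequality with exponents $(1+\nu)/\nu$ and $1+\nu$ bounds $Cd^\alpha\|A(x)\|$ by $\frac c2d^p+C'\|A(x)\|^{1+\nu}$. ∎

#### Proof of Theorem 1

Take $v$ as in Lemma 1 and $y\in\Lambda$. By Lemma 2, $L_\beta(\cdot,y)\ge\varphi_v^\star$ on an open neighborhood $U$ of $\bar x$ for all large $\beta$. If $y$ is not exact, there are $\beta_j\to\infty$ and $x_j\notin U$ with $L_{\beta_j}(x_j,y)<\varphi_v^\star$. Now

$$
\inf_u\{\langle y,u\rangle+\beta_j\phi(u)\}=-\tfrac\nu{1+\nu}\beta_j^{-1/\nu}\|y\|^{1+1/\nu}\to0,
$$

so $\limsup_j\varphi_v(x_j)\le\varphi_v^\star$. Hence $\{x_j\}$ is bounded. Then $\beta_j\phi(A(x_j))$ is bounded, so $A(x_j)\to0$. A cluster point is a solution outside $U$, contradicting uniqueness. ∎

#### A lacunary construction

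Fix a smooth $\chi$ supported in $[-1,1]$, with $\chi(t)=t$ for $|t|\le\frac12$. Let $\lambda_j:=2^{j!}$. Consider positive sequences satisfying

$$
h_{j+1}\le h_j/2,\qquad \sum_ja_j<\infty,\qquad\sum_{i<j}a_i\lambda_i^2=o(a_j\lambda_j^2),
$$

and the Weierstrass-type series

$$
w(u,z):=\sum_{j\ge1}a_jh_j\,\chi(u/h_j)\cos(\lambda_jz).
$$

Both $w$ and $\partial_uw$ are bounded, and $w(0,\cdot)=0$.

**Lemma 4.** *For all large $j$ the following holds. For every closed interval $I$ of length $3\pi/\lambda_j$, every $t\in[h_{j+1},h_j/2]$ and every $y\in\mathbb R$, there are $z\in I$ and $u\in\{\pm t\}$ with $w(u,z)+yu\le-a_jt/2$.*

*Proof.* For $|u|=t$ we have $w(u,z)+yu=uW(z)$, where $W(z):=y+\sum_{i\le j}a_i\cos(\lambda_iz)$. The interval contains three consecutive multiples of $\pi/\lambda_j$. The second difference of $W$ at these points has modulus at least

$$
4a_j-\pi^2\lambda_j^{-2}\sum_{i<j}a_i\lambda_i^2\ge2a_j.
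$$

So $|W|\ge a_j/2$ at one of them. Give $u$ the sign opposite to $W$. ∎

The *Hölder choice* is $h_j=1/\lambda_j$ and $a_j=2^{-j}\lambda_j^{-\alpha}$. The $j$th term then has gradient $O(2^{-j}\lambda_j^{-\alpha})$ and Hessian $O(2^{-j}\lambda_j^{1-\alpha})$. Its gradient thus has $\alpha$-Hölder constant $O(2^{-j})$, so $\nabla w$ is $\alpha$-Hölder.

For this choice, fix $\Gamma\ge1$ and put

$$
\nu':=\min\{\nu,\alpha\},\qquad p':=\alpha(1+\nu')/\nu',\qquad t_j:=(a_j/(4\Gamma))^{1/\nu'}.
$$

Then $t_j\in[h_{j+1},h_j/2]$ for large $j$, and $\Gamma t_j^{1+\nu}\le a_jt_j/4$. The point supplied by Lemma 4 therefore satisfies

$$
w(u,z)+yu+\Gamma|u|^{1+\nu}\le-a_jt_j/4=-\lambda_j^{-p'-o(1)}, \tag{4}
$$

uniformly in $y$ and $I$. If $\nu\le\nu^\star$, then $p'=p$. If $\nu^\star<\nu\le1$, then $\alpha<1$, so $\nu'>\nu^\star$ and $p'<2$.

#### Proof of Theorem 2

For $\sigma\in(0,1)$, let $K_\sigma\subset[0,1]$ be the symmetric Cantor set with contraction ratio $2^{-1/\sigma}$. It has dimension $\sigma$. Its natural probability measure $\mu_\sigma$ has no atoms and satisfies $\mu_\sigma([t-r,t+r])\ge r^\sigma/2$ for $t\in K_\sigma$ and $r\le1$.

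Enumerate the rationals $\sigma_1,\sigma_2,\dots$ in $(0,1)$ and set

$$
T(t):=t+\sum_i2^{-i}\mu_{\sigma_i}((-\infty,t]).
$$

This is an increasing homeomorphism of $\mathbb R$ with a $1$-Lipschitz inverse, and $|T(t)-t|\le1$. Let $b$ be a primitive of $T^{-1}$. With $x=(u,z,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ and the Hölder choice of $w$, define

$$
f(x):=\tfrac12u^2+b(z)+\tfrac12\|\zeta\|^2+w(u,z),\qquad g:=0,\qquad A(x):=u.
$$

Assumptions 1 and 2 hold, and $V=\mathbb R^n$. The solution has $z$-coordinate $\bar z=T(v_2)$. Let $\gamma(z):=b(z)-b(\bar z)-v_2(z-\bar z)\ge0$. With $\zeta$ optimal,

$$
L_\beta(x,y)-\varphi_v^\star=\gamma(z)+w(u,z)+(y-v_1)u+\tfrac12u^2+\beta\phi(u). \tag{5}
$$

Apply (4) with $\Gamma=1+\beta$. It gives a persistent gap whenever there are intervals $I_j$ of length $3\pi/\lambda_j$ with $\max_{I_j}\gamma=O(\lambda_j^{-q})$ for some $q>p'$.

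*Part 2.* Since $b'$ is $1$-Lipschitz, any intervals containing $\bar z$ give $q=2>p'$. Fix $\beta$ and let $\epsilon_0>0$ be the gap. At a global minimizer with $|u|\le1$, stationarity in $u$ gives $|y-v_1|\le\|\partial_uw\|_\infty+1+\beta$. Then (5) yields $-\epsilon_0\ge-C|u|$, with $C$ independent of $y$. Hence $|u|\ge\min\{1,\epsilon_0/C\}$.

*Part 1.* Let $\sigma<s$ be rational and $v_2\in K_\sigma$. The interval $T([v_2-r,v_2+r])$ contains $\bar z$ and has length at least $cr^\sigma$. On it, $|\gamma'|\le r$. Choose $r$ with $cr^\sigma=3\pi/\lambda_j$ and a subinterval $I_j\ni\bar z$ of that length. Then $\max_{I_j}\gamma=O(\lambda_j^{-1-1/\sigma})$, and $1+1/\sigma>p$.

Thus $E_\nu\supseteq\mathbb R\times K_\sigma\times\mathbb R^{n-2}$, a set of dimension $n-1+\sigma$. Let $\sigma\uparrow s$ and use Theorem 1 for the reverse inequality. ∎

#### Proof of Theorem 3

*Part 1.* Define $w$ using $a_j=1/j!$ and $h_j=1/(a_j\lambda_j^2)$, which meet the requirements of Lemma 4. Let $\eta(t):=\sqrt{1+t^2}-1$. This function is convex, satisfies $0\le\eta(t)\le\min\{t^2,|t|\}$, and has $\eta''\ge\frac13$ on $[-1,1]$. Put

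$$
M:=3(1+\|\chi''\|_\infty),\qquad\kappa(u):=M\sum_ja_jh_j\eta(u/h_j).
$$

We claim that $w+\kappa+\rho_0z^2$ is convex for some $\rho_0$. Let $S$ be the sum of the terms of $w+\kappa$ with $j\le N$. The $j$th term has nonnegative second derivative in $u$, and this derivative is at least $a_j/h_j$ when $|u|\le h_j$. If $|u|>h_1$, then $S_{uz}=S_{zz}=0$. Otherwise let $J\le N$ be the largest index with $|u|\le h_J$. Then

$$
S_{uu}\ge\frac{a_J}{h_J}=(a_J\lambda_J)^2,\qquad |S_{uz}|\le C\sum_{j\le J}a_j\lambda_j\le Ca_J\lambda_J,\qquad|S_{zz}|\le C\sum_{j\le J}\frac{|u|}{h_j}\le C.
$$

So $S_{zz}-S_{uz}^2/S_{uu}\ge-2\rho_0$, with $\rho_0$ independent of $N$ and of the point. Letting $N\to\infty$ proves the claim.

With $\delta:=1/(5760M)$, take

$$
g:=w+\kappa+\rho_0z^2,\qquad f:=u^2+(\delta-\rho_0)z^2,\qquad A:=u.
$$

Then $V=\mathbb R^2$, and with $\bar z=v_2/(2\delta)$,

$$
L_\beta-\varphi_v^\star=\delta(z-\bar z)^2+w(u,z)+(y-v_1)u+\kappa(u)+u^2+\beta\phi(u).
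$$

Apply Lemma 4 with $t=h_j/(8M)$ and $I\ni\bar z$. The first term is at most $90\delta/\lambda_j^2=a_jt/8$. Also $t^2+\beta\phi(t)=o(a_jt)$ for every $\nu>0$, and

$$
\kappa(\pm t)\le Mt\Big(\frac t{h_{j-1}}\sum_{i<j}a_i+\frac{a_j}{8M}+\sum_{i>j}a_i\Big)=\big(\tfrac18+o(1)\big)a_jt.
$$

Hence $\inf_xL_\beta(x,y)\le\varphi_v^\star-(\frac14-o(1))a_jt$ uniformly in $y$.

*Part 2.* Starting from $[0,1]$, remove at stage $j$ a central open interval of length $\ell_j:=2^{-j}(j+1)^{-2}$ from each of the $2^{j-1}$ remaining intervals. The limit set $K$ has measure at least $\frac12$. On each removed interval $(a,a+\ell_j)$, put

$$
Q(z):=\ell_j^{1+\alpha}\sin^3\big(2\pi(z-a)/\ell_j\big),
$$

and put $Q=0$ elsewhere. The bumps of $Q$ and of $|Q|$ have disjoint supports. Their derivatives are uniformly $\alpha$-Hölder and vanish at the endpoints. Hence both $Q$ and $|Q|$ have $\alpha$-Hölder derivatives. Take

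$$
f(u,z):=\tfrac12z^2-|Q(z)|,\qquad g:=2|u|,\qquad A:=u-Q(z).
$$

Condition (R) holds because $\partial_uA=1$.

Let $v\in(-1,1)\times K\subset V$. On the feasible set the objective is $\frac12z^2-v_2z+|Q|-v_1Q$, so $\varphi_v^\star=-v_2^2/2$. For any $y$ and $j$, there is $z$ with $|z-v_2|\le2^{1-j}$, $|Q(z)|=\ell_j^{1+\alpha}$ and $yQ(z)\ge0$. Therefore

$$
L_\beta((0,z),y)-\varphi_v^\star\le2\cdot4^{-j}-\ell_j^{1+\alpha}+\beta\ell_j^{(1+\alpha)(1+\nu)}.
$$

The right side is independent of $y$. It is negative for large $j$, because $\alpha<1$ and $\nu>0$. ∎

### A.2 Proofs of Section 3

#### Proof of Theorem 4

Let $u:=A(x^{k+1})$. From $L_\beta(x^{k+1},y^k)\le\varphi_v^\star\le L_{\beta_0}(x^{k+1},\bar y)$ we get

$$
\langle y^k-\bar y,u\rangle\le-(\beta-\beta_0)\phi(u).
$$

If $u\neq0$, expanding $\big\|y^k-\bar y+\beta\|u\|^{\nu-1}u\big\|^2$ gives (3). The case $u=0$ is trivial.

If $(1-\nu)\beta>2\beta_0$, then (3) shows that $\{y^k\}$ is bounded and that $\sum_k\|A(x^k)\|^{2\nu}<\infty$. Moreover,

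$$
\varphi_v(x^{k+1})\le\varphi_v^\star+\|y^k\|\,\|A(x^{k+1})\|=\varphi_v^\star+o(1).
$$

Level-coercivity and lower semicontinuity give the remaining convergence claims.

For the converse, take $n=m=1$, $g=0$, $v=0$ and $A(x)=x$. Choose $0<c<\frac{2\beta_0-(1-\nu)\beta}{2(1+\nu)}$ and let $\ell(x):=\frac\beta2|x|-\beta\phi(x)-c$. Then $\ell(0)<0$ and $\ell(\pm1)>-\beta_0\phi(1)$.

Use a partition of unity to glue the function $0$ near the origin, $\ell$ near $\pm1$, and $x^2+\beta^2$ elsewhere. This gives a smooth level-coercive $f\ge\max\{\ell,-\beta_0\phi\}$ with $f(0)=0$ and $f(\pm1)=\ell(\pm1)$. The multiplier $0$ is exact with parameter $\beta_0$. For $y^k=\mp\beta/2$ we have $L_\beta(\cdot,y^k)\ge-c$, with equality at $\pm1$. Choosing $x^{k+1}=\pm1$ gives $y^{k+1}=\pm\beta/2$, so the iterates cycle. ∎

#### Proof of Theorem 5

By Lemma 1 applied with $\nu^\star$, almost every $v$ has a unique solution $\bar x$ with quadratic growth. This implies (1) for the given $\nu$, so the proof of Theorem 1 provides a $\nu$-exact multiplier with some parameter $\beta_0$. Take $\bar\beta>2\beta_0/(1-\nu)$. By Theorem 4, $x^k\to\bar x$ and $\{y^k\}$ is bounded.

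Write $u:=A(x^{k+1})$ and $d:=\|x^{k+1}-\bar x\|$. Apply Lemma 2, with exponent $\nu^\star$, to the projections of the $y^k$ onto $\Lambda$. Combined with the value test in step 1, it gives, for large $k$,

$$
cd^2+\beta\phi(u)-C\|u\|^{1+\nu^\star}\le e_k\|u\|.
$$

Since $u\to0$ and $\nu<\nu^\star$, eventually $cd^2+\frac\beta4\|u\|^{1+\nu}\le e_k\|u\|$. Hence $\beta\|u\|^\nu\le4e_k$ and $d^2=O(e_k^{1+1/\nu})$.

For large $k$, stationarity gives

$$
v-\nabla f(x^{k+1})-J_A(x^{k+1})^\top y^{k+1}\in\partial g(x^{k+1})\subseteq\partial g(\bar x).
$$

So $y^{k+1}$ violates the linear inequalities defining $\Lambda$ by $O(d^\alpha)$. Hoffman's bound yields $e_{k+1}=O(d^\alpha)$. This shows both $e_k\to0$ and $e_{k+1}=O(e_k^{p/2})$. Finally, $\|y^{k+1}-y^k\|=\beta\|u\|^\nu\le4e_k$ is summable, so $\{y^k\}$ converges to a point of $\Lambda$. ∎

### A.3 Proofs of Section 4

#### Proof of Theorem 6, part 1

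Let $d_{k+1}:=\|x^{k+1}-x^k\|$, which is bounded. For $k\ge2$ there is $\xi^k\in\partial g(x^k)$ such that

$$
r^k:=\nabla f(x^k)+J_A(x^k)^\top y^k+\xi^k\quad\text{satisfies}\quad\|r^k\|\le\varepsilon+2\rho d_k. \tag{6}
$$

Until $\beta$ is fixed below, constants are independent of $\beta$ and $\varepsilon$.

*Bounded multipliers.* For $\bar x\in Z$, let $P$ be the orthogonal projector onto $\Sigma(\bar x)^\perp$. By (LICQ), there is an open neighborhood of $\bar x$ on which $\|PJ_A(x)^\top y\|\ge c\|y\|$ for all $y$. Shrink it so that $\partial g(x)\subseteq\partial g(\bar x)$ there. Then $P\xi$ is the same vector for all subgradients $\xi$ at all of its points.

Cover $Z$ by finitely many such neighborhoods. By compactness there is $\delta>0$ such that, whenever $x\in\operatorname{dom}g$ and $\|A(x)\|\le\delta$, the ball $B(x,\delta)$ lies in one of them. Applying $P$ to (6) gives a constant $Y\ge\|y^1\|$ such that $\|A(x^k)\|\le\delta$ implies $\|y^k\|\le Y$ for $k\ge2$.

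Next, insert the multiplier update into (6) at index $k+1$, and split $\xi^{k+1}$ into a bounded vector and a normal vector. As in Bodard et al. (2025, Theorem 1), condition (R) gives

$$
R\beta\|A(x^{k+1})\|^\nu\le C(1+\|y^k\|).
$$

For large $\beta$, induction now yields $\|A(x^k)\|\le\delta$ and $\|y^k\|\le Y$ for all $k\ge2$.

*Multiplier increments.* Let $k\ge2$. If $d_{k+1}<\delta$, then $x^k$ and $x^{k+1}$ share a neighborhood, and the subgradients cancel in $P(r^{k+1}-r^k)$. This gives

$$
\|y^{k+1}-y^k\|\le C(\varepsilon+d_k^\alpha+d_{k+1}^\alpha).
$$

If $d_{k+1}\ge\delta$, the same bound follows from $\|y^{k+1}-y^k\|\le2Y$. Since $\alpha(1+1/\nu)=p\ge2$, we obtain

$$
\Pi_k:=\beta\|A(x^{k+1})\|^{1+\nu}=\beta^{-1/\nu}\|y^{k+1}-y^k\|^{1+1/\nu}\le\tfrac\rho8\big(\varepsilon^{1+1/\nu}+d_k^2+d_{k+1}^2\big) \tag{7}
$$

for all large $\beta$. Fix such a $\beta\ge\rho$.

*Outer iterations.* Let $\Delta_k:=G_k(x^k)-G_k(x^{k+1})$. Then

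$$
L_\beta(x^{k+1},y^{k+1})=L_\beta(x^k,y^k)-\Delta_k-\rho d_{k+1}^2+\Pi_k.
$$

These AL values are bounded. Summing and using (7) gives

$$
\sum_{k=2}^K\big(\Delta_k+\tfrac\rho2d_{k+1}^2+\Pi_k\big)\le C+\tfrac\rho4K\varepsilon^{1+1/\nu}.
$$

Put $\theta:=\min\{(\varepsilon_\varphi/(4\rho))^2,\varepsilon_A^{1+\nu}\}$, so that $\varepsilon^{1+1/\nu}\le\theta\le1$. If $x^{k+1}$ is not $(\varepsilon_\varphi,\varepsilon_A)$-stationary, then (6) forces $d_{k+1}>\varepsilon_\varphi/(4\rho)$ or $\|A(x^{k+1})\|>\varepsilon_A$. In either case $\frac\rho2d_{k+1}^2+\Pi_k\ge\frac\rho2\theta$. Since $\Delta_1$ is bounded, for every $K$ up to and including the first successful iteration we have

$$
\sum_{k=1}^K\big(\Delta_k+\tfrac\theta4\big)\le C. \tag{8}
$$

Step 1 ensures $\Delta_k\ge-\theta/8$, so $K=O(1/\theta)$.

*Inner iterations.* The map $\nabla\phi$ is $\nu$-Hölder, $\nu\le\alpha$, and $\|y^k\|\le Y$. Hence $\psi:=G_k-g$ has a $\nu$-Hölder gradient on $\operatorname{dom}g$, with a constant $H\ge1$ independent of $k$ and $\varepsilon$. Set $\tau:=(\varepsilon/(4H))^{1/\nu}$ and $\gamma:=2\tau/\varepsilon$.

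Starting from $x^k$, iterate $x^+=\operatorname{prox}_{\gamma g}(x-\gamma\nabla\psi(x))$, and return $x^+$ once $t:=\|x^+-x\|\le\tau$. Each step satisfies

$$
G_k(x^+)\le G_k(x)-t^2/\gamma+Ht^{1+\nu},\qquad\operatorname{dist}(0,\partial G_k(x^+))\le t/\gamma+Ht^\nu.
$$

If $t>\tau$, then $Ht^{1+\nu}\le t^2/(2\gamma)$, so $G_k$ decreases by at least $\varepsilon\tau/4$. The final step has residual at most $3\varepsilon/4$, and increases $G_k$ by at most $\varepsilon\tau/4\le\varepsilon^{1+1/\nu}/16$. The returned point is therefore admissible.

If $i_k$ steps are taken, then $\Delta_k\ge(i_k-2)\varepsilon\tau/4$. Since $\theta/4\ge\varepsilon\tau$, inequality (8) gives

$$
\sum_{k\le K}i_k\le\frac{4C}{\varepsilon\tau}=O(\varepsilon^{-1-1/\nu})=O\big(\varepsilon_\varphi^{-1-1/\nu}+\varepsilon_A^{-1-\nu}\big).\qquad∎
$$

#### Proof of Theorem 6, part 2

Take $f(u,z)=\frac12z^2+w(u,z)$ with the Hölder choice of $w$. Let $A=u$, and let $g$ be the indicator of $[-1,1]^2$. Assumptions 1 and 3 hold with $R=1$. Up to an additive constant, on the square,

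$$
G_k(u,z)=(\tfrac12+\rho)(z-\hat z)^2+w(u,z)+\hat yu+\rho u^2+\beta\phi(u),
$$

where $\hat y\in\mathbb R$ and $|\hat z|\le2\rho/(1+2\rho)<1$.

Apply (4) with $\Gamma=\rho+\beta$ and an interval containing $\hat z$. For large $j$ the resulting point lies in the square. Since $p'<2$, the minimum of the displayed expression is at most $-\epsilon_0$, with $\epsilon_0>0$ independent of $\hat y$ and $\hat z$.

At a minimizer with $|u|<1$, stationarity in $u$ gives $|\hat y|\le\|\partial_uw\|_\infty+2\rho+\beta$. The expression is then at least $-C|u|$. Hence $|A(x^{k+1})|\ge\min\{1,\epsilon_0/C\}$ for every $k$. ∎
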